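\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Weighted sparsity regularization: \\ recovery proofs by summing columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elvetun, Nielsen and Sudheer showed that, for a forward matrix $\AAA$ and an essentially arbitrary matrix $\BB$, weighting the $\ell^1$-norm by the column norms of $\BB\AAA$ allows the recovery of single sources, of sources with a disjointness property, and of sources with almost parallel images. The last case is the hardest. Their proof of it combines a dual certificate, an explicit matrix inverse and a perturbation theorem.

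We derive all three basis pursuit theorems from one elementary lemma. A competing solution is tested against the signed sum of those normalized columns whose coefficients it has reduced, and no linear system has to be solved. For almost parallel images, this also gives uniqueness, under a weaker hypothesis. The accompanying theorem on the regularized problem follows by completing a square.
\end{abstract}

\section{Introduction}

Suppose that a sparse vector $\xx^*$ is to be found from the equation
\begin{equation*}
  \AAA\xx = \AAA\xx^*,
\end{equation*}
where $\AAA \in \mathbb{R}^{m\times n}$, $n \geq 2$, need not be injective. In inverse source problems, the solution of least $\ell^1$-norm tends to lie near the sensors, wherever the true source is. Elvetun and Nielsen \cite{EN23,EN24} countered this bias by using the column norms of $\AAA^\dagger\AAA$ as weights.

The main result of Elvetun, Nielsen and Sudheer \cite{ENS} is that recovery theorems hold when the pseudo inverse $\AAA^\dagger$ is replaced by a general matrix $\BB$. It consists of four statements:\footnote{In an earlier arXiv version of \cite{ENS}, the statements cited here as 3.$x$ are numbered 4.$x$.} a single source is recovered by basis pursuit (Theorem 3.1 there) and, up to a factor, by regularization (Theorem 3.3); several sources are recovered by basis pursuit if a disjointness condition holds (Theorem 3.5), or if their images are almost parallel (Theorem 3.8). Only the last statement was new even for $\BB=\AAA^\dagger$.

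For almost parallel images, the only proof known to us is the original one. It inverts a matrix with constant off-diagonal entries, computes the norm of the inverse, and invokes a perturbation theorem to show that a nearby linear system has a non-negative solution. This solution gives a dual certificate in the sense of Fuchs \cite{Fuchs}, and a further theorem converts the certificate into recovery.

For the regularized and the disjoint cases, the same authors later found shorter arguments, in the setting of the Group Lasso \cite[Theorems 3.5 and 3.4]{ENSgroup}. The first of these uses two scalar minimizations and does not address uniqueness. The second applies the Cauchy--Schwarz inequality twice and depends on exact orthogonality.

In this paper a single lemma, which needs only the triangle inequality, replaces the separate basis pursuit arguments. Each recovery theorem is thereby reduced to adding up entries of a Gram matrix. The regularized theorem, including uniqueness, is read off from one identity. The largest gain is in the almost parallel case. Basis pursuit for a single source already has a very short proof in \cite{ENS}, and for that statement in isolation we claim no gain.

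Section \ref{sec:weighting} introduces the notation and illustrates the idea. Section \ref{sec:analysis} proves the four statements without using any cited result. Two complements are placed in the appendices.

\section{Weighting and motivation} \label{sec:weighting}

Fix $\BB\in\mathbb{R}^{p\times m}$ and, following \cite{ENS}, put
\begin{equation*}
  \CC=\BB\AAA, \qquad w_i=\|\CC\ee_i\|_2, \qquad \WW=\operatorname{diag}(w_1,\ldots,w_n),
\end{equation*}
where $\ee_1,\ldots,\ee_n$ is the standard basis. The weights are taken to be positive, unless we say otherwise. We denote the normalized columns and their inner products by
\begin{equation*}
  \vv_i=\frac{\CC\ee_i}{w_i}, \qquad g_{ij}=(\vv_i,\vv_j).
\end{equation*}
Thus $\CC\xx=\sum_i w_ix_i\vv_i$, $g_{jj}=1$ and $|g_{ij}|\leq 1$. Some of the results assume that no column of $\CC$ is a multiple of another column. Equivalently, all the weights are positive and
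\begin{equation} \label{eq:nonpar}
  |g_{ij}|<1 \quad \text{for all } i\neq j.
\end{equation}

The weighted basis pursuit problem is
\begin{equation} \label{eq:bp}
  \min_{\xx}\|\WW\xx\|_1 \quad \text{subject to} \quad \AAA\xx=\AAA\xx^*.
\end{equation}
Throughout, $\JJ=\supp(\xx^*)$ and $\sigma_j=\sgn(x_j^*)$. Our test vectors are the signed sums
\begin{equation*}
  \uu_S=\sum_{j\in S}\sigma_j\vv_j, \qquad S\subseteq\JJ.
\end{equation*}

\subsubsection*{Motivating example}

Take three positive sources, $\JJ=\{1,2,3\}$, with
\begin{equation*}
  g_{12}=g_{13}=0.9, \qquad g_{23}=0.85, \qquad |g_{ij}|\leq 0.8 \quad (i\notin\JJ,\ j\in\JJ).
\end{equation*}
Imagine that a competitor tries to lower the cost in \eqref{eq:bp} by reducing sources 2 and 3, but not source 1. We measure the data in the direction $\uu_{\{2,3\}}=\vv_2+\vv_3$. Its inner product is $1.85$ with $\vv_2$ and $\vv_3$, is $1.8$ with $\vv_1$, and has modulus at most $1.6$ with every other $\vv_i$. Each unit of weighted mass that is removed therefore lowers the measurement by $1.85$, while a unit added elsewhere restores at most $1.8$. To fit the data, the competitor must add more than it removed.

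A dual certificate has to defeat all competitors at once, and this is why its coefficients must solve a linear system. If the test vector may depend on the competitor, coefficients $0$ and $\pm1$ suffice for all the cases treated below.

\section{Analysis} \label{sec:analysis}

We begin with the general form of the argument in the example. A maximum over the empty set is understood to be zero.

\begin{lemma} \label{lem:sums}
Assume that, for every nonempty $S\subseteq\JJ$,
\begin{equation} \label{eq:test}
  a_S:=\min_{k\in S}\,(\sigma_k\vv_k,\uu_S) \;>\; b_S:=\max_{i\notin S}\,|(\vv_i,\uu_S)|.
\end{equation}
Then $\xx^*$ is the unique solution of \eqref{eq:bp}.
\end{lemma}

\begin{proof}
Let $\xx\neq\xx^*$ be feasible. Put $\hh=\WW(\xx-\xx^*)\neq\mathbf{0}$ and
\begin{equation*}
  S=\{k\in\JJ:\ \sigma_kh_k<0\}.
\end{equation*}
For $i\notin S$ we have $w_i|x_i|=w_i|x_i^*|+|h_i|$, and for $k\in S$ we have $w_k|x_k|\geq w_k|x_k^*|-|h_k|$. Hence
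\begin{equation} \label{eq:balance}
  \|\WW\xx\|_1-\|\WW\xx^*\|_1\;\geq\;\sum_{i\notin S}|h_i|-\sum_{k\in S}|h_k|.
\end{equation}
If $S$ is empty, the right-hand side is positive. Otherwise, write the equation $\sum_ih_i\vv_i=\BB\AAA(\xx-\xx^*)=\mathbf{0}$ as
\begin{equation*}
  \sum_{k\in S}|h_k|\,\sigma_k\vv_k=\sum_{i\notin S}h_i\vv_i,
\end{equation*}
and take the inner product with $\uu_S$:
\begin{equation*}
  0<a_S\sum_{k\in S}|h_k|\leq b_S\sum_{i\notin S}|h_i|.
\end{equation*}
Since $b_S<a_S$, the right-hand side of \eqref{eq:balance} is again positive.
\end{proof}

\subsubsection*{Remark}

The ingredients of this proof are classical. Comparing the mass of a null vector on a set with its mass on the complement is the null space method \cite{DH,GN}; see \cite{KDXH} for a version adapted to non-negative vectors. Null vectors are tested against single columns in the usual coherence arguments \cite[Chapter 5]{FR}. Inequality \eqref{eq:test} is a signed form of the criterion for thresholding to identify $S$ from $\uu_S$ \cite[Section 3.3]{FR}, and the full sum $\uu_\JJ$ is the certificate used for the disjoint case in \cite{EN24,ENS}. The step that we add to those two papers is to sum only over the set $S$ selected by the competitor.

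\medskip

For a single source there is only one set to check.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{ENS}}] \label{thm:single}
If \eqref{eq:nonpar} holds and $\xx^*=\ee_j$, then $\xx^*$ is the unique solution of \eqref{eq:bp}.
\end{theorem}

\begin{proof}
For $S=\{j\}$, condition \eqref{eq:test} reads $1>\max_{i\neq j}|g_{ij}|$.
\end{proof}

The regularized counterpart does not need the lemma. Here we also permit $w_i=0$ for $i\neq j$, and then set $\vv_i=\mathbf{0}$.

\begin{theorem}[{cf.\ \cite[Theorem 3.3]{ENS}}] \label{thm:regularized}
Let $0<\alpha\leq w_j$. Then $\xx_\alpha=(1-\alpha/w_j)\ee_j$ minimizes
\begin{equation*}
  F(\xx)=\tfrac12\|\CC\xx-\CC\ee_j\|_2^2+\alpha\|\WW\xx\|_1.
\end{equation*}
Under assumption \eqref{eq:nonpar}, there is no other minimizer.
\end{theorem}

\begin{proof}
Insert $\CC\ee_j=\CC\xx_\alpha+\alpha\vv_j$ and expand the square. Because $(\CC\xx,\vv_j)=\sum_iw_ig_{ij}x_i$, we obtain
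\begin{equation} \label{eq:square}
  F(\xx)-\left(\alpha w_j-\tfrac12\alpha^2\right)
  =\tfrac12\|\CC\xx-\CC\xx_\alpha\|_2^2+\alpha\sum_iw_i\left(|x_i|-g_{ij}x_i\right).
\end{equation}
All the terms on the right are non-negative and vanish at $\xx_\alpha$. So $\xx_\alpha$ is a minimizer, and these terms vanish at every minimizer $\xx$. If \eqref{eq:nonpar} holds, the sum forces $x_i=0$ for $i\neq j$, and the square then forces $\xx=\xx_\alpha$.
\end{proof}

The range of $\alpha$ is implicit in \cite{ENS}, where the proof assumes that $1-\alpha/w_j>0$. Larger values must be excluded, since $F(\xx_\alpha)>\alpha^2/2>F(\mathbf{0})$ when $\alpha>w_j>0$. The sum in \eqref{eq:square} is a Bregman distance, and completing the square around such a term is a standard device in regularization theory; see \cite{BO}.

We turn to several sources and sinks, first with arbitrary signs.

\begin{theorem}[{cf.\ \cite[Theorem 3.5]{ENS}}] \label{thm:disjoint}
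Assume that \eqref{eq:nonpar} holds and that the vectors $\CC^T\CC\ee_j$, $j\in\JJ$, have pairwise disjoint supports. Then $\xx^*$ is the unique solution of \eqref{eq:bp}.
\end{theorem}

\begin{proof}
Component $i$ of $\CC^T\CC\ee_j$ is $w_iw_jg_{ij}$. Hence, for each $i$ and each nonempty $S\subseteq\JJ$, the sum $(\vv_i,\uu_S)=\sum_{j\in S}\sigma_jg_{ij}$ has at most one nonzero term. For $i\in S$ that term is $\sigma_i$, and for $i\notin S$ it has modulus less than one by \eqref{eq:nonpar}. Thus $a_S=1>b_S$, and Lemma \ref{lem:sums} applies.
\end{proof}

It remains to treat sources with almost parallel images. The deviation of their inner products from a common value $\rho$ is measured by
\begin{equation*}
  r(\rho)=\max_{k\in\JJ}\sum_{j\in\JJ\setminus\{k\}}|g_{kj}-\rho|,
\end{equation*}
which is the quantity denoted by $\|\mathsf{R}(\rho)\|_\infty$ in \cite{ENS}.

\begin{theorem}[{cf.\ \cite[Theorem 3.8]{ENS}}] \label{thm:parallel}
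Let the nonzero components of $\xx^*$ have a common sign. Assume that
\begin{equation} \label{eq:cluster}
  g_{kj}>|g_{ij}| \quad \text{for all } j,k\in\JJ \text{ and } i\notin\JJ,
\end{equation}
and that
\begin{equation} \label{eq:deviation}
  r(\rho)<\frac{1-\rho}{2} \quad \text{for some } \rho\in[0,1).
\end{equation}
Then $\xx^*$ is the unique solution of \eqref{eq:bp}.
\end{theorem}

\begin{proof}
Let $k\in S\subseteq\JJ$ and write $r=r(\rho)$. Since the signs agree, \eqref{eq:deviation} gives
\begin{equation*}
  (\sigma_k\vv_k,\uu_S)=\sum_{j\in S}g_{kj}\;\geq\;1+\rho(|S|-1)-r\;>\;\rho|S|+r\;\geq\;0.
\end{equation*}
For $i\notin S$ we have $|(\vv_i,\uu_S)|\leq\sum_{j\in S}|g_{ij}|$. If $i\in\JJ$, this sum is at most $\rho|S|+r$. If $i\notin\JJ$, it is less than $\sum_{j\in S}g_{kj}$ by \eqref{eq:cluster}. Thus $a_S>b_S$, and Lemma \ref{lem:sums} applies.
\end{proof}

\subsubsection*{Remark}

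Let us check that this contains \cite[Theorem 3.8]{ENS}. With $s=|\JJ|$, that theorem assumes a common sign, \eqref{eq:cluster} and
\begin{equation} \label{eq:old}
  r(\bar\rho)\leq\frac{1-\bar\rho}{2}\cdot\frac{1+(s-1)\bar\rho}{1+(2s-3)\bar\rho}
  \quad \text{for some } \bar\rho\in(0,1),
\end{equation}
and it concludes that $\xx^*$ is a solution of \eqref{eq:bp}. For $s\geq3$, the second factor in \eqref{eq:old} is less than one, so \eqref{eq:deviation} holds with $\rho=\bar\rho$. For $s=2$, \eqref{eq:old} places the one off-diagonal inner product $g$ in $(-\tfrac12,1)$, so \eqref{eq:deviation} holds with $\rho=\max\{g,0\}$. For $s=1$, we have $r=0$.

For fixed $\bar\rho$, the second factor tends to $1/2$ as $s\to\infty$. For many sources, Theorem \ref{thm:parallel} therefore tolerates almost twice the deviation allowed by \eqref{eq:old}.

\section{Summary}

The three basis pursuit theorems of \cite{ENS} hold for the same reason: the signed sum of any nonempty set of active normalized columns is more strongly correlated with its own members than with any other normalized column. This property is immediate from the hypotheses, and it implies unique recovery by the triangle inequality. The certificate theorem, the matrix inversion and the perturbation analysis can all be omitted. The regularized single source theorem is contained in the identity \eqref{eq:square}.

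\appendix

\section{The certificate criterion}

We have not needed the auxiliary criterion \cite[Theorem 3.4]{ENS}, but we include the standard argument for it; cf.\ \cite{Fuchs,EN24}. Suppose that $(\vv_j,\cc)=\sigma_j$ for $j\in\JJ$ and $|(\vv_i,\cc)|<1$ for $i\notin\JJ$. Every feasible $\xx$ satisfies $\|\WW\xx^*\|_1=(\CC\xx^*,\cc)=(\CC\xx,\cc)$, and so
\begin{equation*}
  \|\WW\xx\|_1-\|\WW\xx^*\|_1=\sum_iw_i\left(|x_i|-(\vv_i,\cc)x_i\right).
\end{equation*}
Each term is non-negative, and it is positive if $i\notin\JJ$ and $x_i\neq0$. Hence $\xx^*$ solves \eqref{eq:bp}, and every solution is supported in $\JJ$.

\section{Regularized recovery of several groups}

The proof of Theorem \ref{thm:regularized} also gives a regularized version of the theorem on disjoint groups, which was left open in \cite[Section 3.2]{ENSgroup}. Partition the indices into groups $q$, with column blocks $\CC_q$ and subvectors $\xx_q$, and call $q$ active if $\xx_q^*\neq\mathbf{0}$. The disjointness assumption of \cite{ENSgroup} says that, for each group $q'$, there is at most one active $q$ with $\CC_{q'}^T\CC_q\neq0$.

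Assume that $0<\alpha\leq t_q:=\|\CC_q\xx_q^*\|_2$ for all active $q$. Let $\xx_\alpha$ have the blocks $(1-\alpha/t_q)\xx_q^*$ for active $q$ and be zero elsewhere, and put $\cc=\sum_{q\text{ active}}\CC_q\xx_q^*/t_q$. Then $\CC\xx^*=\CC\xx_\alpha+\alpha\cc$, and the cost
\begin{equation*}
  \tfrac12\|\CC\xx-\CC\xx^*\|_2^2+\alpha\sum_q\|\CC_q\xx_q\|_2
\end{equation*}
differs by a constant from
\begin{equation*}
  \tfrac12\|\CC\xx-\CC\xx_\alpha\|_2^2+\alpha\sum_q\left(\|\CC_q\xx_q\|_2-(\CC_q\xx_q,\cc)\right).
\end{equation*}
Each $\CC_q\xx_q$ is orthogonal to all but at most one of the unit vectors that make up $\cc$, so every term is non-negative. For active $q$, the exception is $\CC_q\xx_q^*/t_q$, so every term vanishes at $\xx_\alpha$. Therefore $\xx_\alpha$ is a minimizer.

\end{document}
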